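# Lower bounds for spectral covariance of linear random fields with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the spectral covariance of a stationary symmetric $\alpha$-stable field, $1<\alpha<2$, can decay when the growth of its partial sums is given. Damarackas and Paulauskas found the decay exponents for power filters. When the memory is positive in every direction, we show that these exponents cannot be multiplied by more than $1/(\alpha-1)$ without changing the memory, and that linear fields with signed filters attain every smaller factor. The same construction gives a linear field with positive memory whose spectral covariance agrees, at all non-zero lags, with that of a summable power filter. For non-negative filters which follow a power law only on average, we find all attainable decay exponents in every dimension, up to logarithmic factors in a boundary case.

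*MSC:* 60G60, 60G52, 60E07.

## 1 Introduction

This paper takes up a question left by Damarackas and Paulauskas in [4]. They computed the asymptotics of spectral covariance for a class of linear random fields, partly in the hope of relating it to directional memory. We determine how much such asymptotics say about memory, and how far the rates of [4] can be improved for less regular filters.

We first recall the definitions. Throughout, $1<\alpha<2$ and $\kappa=2-\alpha$. A symmetric $\alpha$-stable ($S\alpha S$) vector has characteristic function $\exp\{-\int|(\mathbf t,\mathbf s)|^\alpha\Lambda(d\mathbf s)\}$, where $\Lambda$ is a finite symmetric measure on the Euclidean unit sphere. The spectral covariance of an $S\alpha S$ pair, introduced in [12], is
$$\rho(\xi_1,\xi_2)=\int s_1s_2\,\Lambda(d\mathbf s).$$
We write $\|\xi\|_\alpha$ for the scale parameter of $\xi$, and $\rho_X(\mathbf k)=\rho(X_{\mathbf 0},X_{\mathbf k})$ for a stationary field $X$. Bold letters denote vectors. Exponents are read componentwise: $\mathbf n^{\delta}=\prod_l n_l^{\delta_l}$, $\mathbf n^{1-\gamma}=\prod_l n_l^{1-\gamma_l}$, and so on. Also $|\mathbf n|=n_1\cdots n_d$.

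A linear field is a field of the form
$$X_{\mathbf k}=\sum_{\mathbf i\in(\mathbb Z^+)^d}c_{\mathbf i}\varepsilon_{\mathbf k-\mathbf i},\qquad \sum_{\mathbf i}|c_{\mathbf i}|^\alpha<\infty,\tag{1}$$
where the $\varepsilon_{\mathbf i}$ are i.i.d. $S\alpha S$ variables of scale one. The paper [4] treats $d=2$ and
$$c_{\mathbf i}=w_{\mathbf i}p_{\mathbf i},\qquad p_{\mathbf i}=\prod_{l=1}^d(1+i_l)^{-\beta_l},\qquad \beta_l>1/\alpha,\tag{2}$$
where $w_{\mathbf i}\to1$ and $w$ has positive limits along rows and columns. For $\beta_1,\beta_2<2/\alpha$, it shows that $\rho_X(n,\pm m)\sim C_\pm n^{1-\alpha\beta_1}m^{1-\alpha\beta_2}$. For other parameters the two quadrants can have different rates. We denote by $Y$ the field (1) with filter $p$.

Paulauskas [13, 14] defines directional memory through the normalization of the sums $S_{\mathbf n}(X)=\sum_{\mathbf 1\le\mathbf k\le\mathbf n}X_{\mathbf k}$. We keep track only of the order of this normalization, and say that $X$ has *memory exponents* $\delta$ if
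$$M_{\mathbf n}(X):=|\mathbf n|^{-1/\alpha}\|S_{\mathbf n}(X)\|_\alpha\asymp\mathbf n^\delta,\qquad \mathbf n\in\mathbb N^d.$$
If no $\beta_l$ equals 1, the memory exponents of $Y$ are $(1-\beta_l)_+$; see, for example, [6, Proposition 3].

The closest earlier result leading from spectral covariance to partial sums is due to Dabrowski and Jakubowski [2]. For a stationary *associated* stable sequence, summable spectral covariance gives a stable limit under the normalization $n^{1/\alpha}$. This was extended to associated fields in [5] and to associated regularly varying sequences in [8]. The asymptotics in [3, 4, 13] cover non-summable spectral covariances, but for regular filters. Our first theorem needs neither association, summability nor regularity. The second shows that its exponent is sharp even for linear fields with the spectral covariances of [4]. The last two give stronger bounds for non-negative filters, with matching examples.

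Section 2 contains the statements, and Sections 3–6 contain the proofs.

## 2 Lower bounds for spectral covariance $\rho(\mathbf k)$

As in [4], let $V(x,y)=xy(x^2+y^2)^{-\kappa/2}$ and $V(0,0)=0$. This function is homogeneous of degree $\alpha$. Comparing $x^2+y^2$ with $\max(x^2,y^2)$ gives
$$|V(x,y)|\le|x|^{\alpha-z}|y|^z\qquad(\alpha-1\le z\le1),\tag{3}$$
$$V(x,y)\ge\tfrac12xy\,h^{-\kappa},\qquad V(x,y)\ge\tfrac12\min(x,y)^\alpha\qquad(0\le x,y\le h).\tag{4}$$
We extend filters by zero to $\mathbb Z^d$. The spectral covariance of (1) is then (see [4])
$$\rho_c(\mathbf k)=\sum_{\mathbf j\in\mathbb Z^d}V(c_{\mathbf j},c_{\mathbf j+\mathbf k}).$$
We ask for which $\gamma_l>0$ one can have
$$|\rho_X(\mathbf k)|\le C\prod_{l=1}^d(1+|k_l|)^{-\gamma_l}.\tag{5}$$

**Theorem 1.** *If $\xi_1,\dots,\xi_N$ are jointly $S\alpha S$, then $\sum_{i,j}\rho(\xi_i,\xi_j)\ge0$ and*
$$\Big\|\sum_i\xi_i\Big\|_\alpha^\alpha\le(\alpha-1)^{-2(\alpha-1)}\Big(\sum_{i,j}\rho(\xi_i,\xi_j)\Big)^{\alpha-1}\Big(\sum_i\|\xi_i\|_\alpha^\alpha\Big)^{2-\alpha}.\tag{6}$$
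*In particular, every stationary $S\alpha S$ field satisfies*
$$M_{\mathbf n}(X)^\alpha\le3\|X_{\mathbf 0}\|_\alpha^{\alpha\kappa}R_{\mathbf n}^{\alpha-1},\qquad R_{\mathbf n}=\sum_{\mathbf k}\rho_X(\mathbf k)\prod_l\Big(1-\frac{|k_l|}{n_l}\Big)_+.\tag{7}$$

The constant in (6) tends to 1 at both ends of the range of $\alpha$. Thus (6) joins the triangle inequality at $\alpha=1$ to the formula for the variance of a sum at $\alpha=2$. By (7), an absolutely summable spectral covariance excludes positive memory. By (3), $\rho_Y$ is summable when all $\beta_l>2/\alpha$. Below this value we have the following result.

**Theorem 2.** *Suppose that $1/\alpha<\beta_l<2/\alpha$ for all $l$, and put $\delta_l^*=(\alpha-1)(2/\alpha-\beta_l)$.*

1. *If a stationary $S\alpha S$ field $X$ has $\rho_X(\mathbf k)=\rho_Y(\mathbf k)$ for all $\mathbf k\ne\mathbf 0$, then $M_{\mathbf n}(X)\le C\mathbf n^{\delta^*}$.*
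2. *If $(1-\beta_l)_+<\delta_l<\delta^*_l$ for all $l$, there is a linear field (1), with a real filter and memory exponents $\delta$, such that $\rho_X(\mathbf k)=\rho_Y(\mathbf k)$ for all $\mathbf k\ne\mathbf 0$.*

The intervals for $\delta_l$ are never empty. When $1<\beta_l<2/\alpha$ for all $l$, the field $Y$ has zero memory, while $X$ has positive memory in every direction. For $d=2$, both fields obey the asymptotic formulas of [4] with the same constants.

Now fix memory exponents $\delta_l\in(0,1-1/\alpha)$. The power filter with these exponents has $\gamma_l=\alpha-1-\alpha\delta_l$. Applying (7) with only $n_l$ growing, we see that any stationary $S\alpha S$ field with these exponents can satisfy (5) only if
$$\gamma_l\le\frac{\alpha-1-\alpha\delta_l}{\alpha-1},\qquad l=1,\dots,d.\tag{8}$$
Conversely, Theorem 2 with $\beta_l=(1+\gamma_l)/\alpha$ gives linear fields with all $\gamma_l$ arbitrarily close to these bounds. The growth exponent corresponding to equality in (8) appears in [11] for processes generated by conservative flows, which are not linear. We do not decide whether linear fields attain equality.

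Next we keep the form (2), require $w_{\mathbf i}\ge0$, and replace the convergence of $w$ by convergence on average:
$$|\mathbf n|^{-1}\sum_{\mathbf 0\le\mathbf i<\mathbf n}w_{\mathbf i}\to1\qquad\text{as }\min_l n_l\to\infty.\tag{9}$$
Put $b_l=\min\{\beta_l,\ (2\beta_l-1-\gamma_l)/\kappa\}$ and consider the following conditions:

- (B1) $(\alpha-1)\gamma_l<\alpha\beta_l-1$ for all $l$;
- (B2) $\gamma_l\le b_l$ for all $l$;
- (B3) $\gamma_l/b_l+\gamma_m/b_m\le\alpha$ for all $l\ne m$.

**Theorem 3.** *Let $\beta_l>1/\alpha$ and $\gamma_l>0$ for all $l$.*

1. *If a field (1), (2) with $w\ge0$ satisfies (9), and (5) holds whenever $\min_l|k_l|$ is large, then (B1)–(B3) hold.*
2. *If (B1)–(B3) hold, there is a field (1), (2) with $w\ge0$ which satisfies (9) and, for all $\mathbf k$, the bound (5) with an extra factor $\ln(2+|k_l|)$ for each $l$ such that $\beta_l\ge1$ and $\gamma_l=\alpha\beta_l-1$.*
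3. *If in addition all $\beta_l<1$, there are no extra factors, and this field satisfies $\|S_{\mathbf n}(X)-S_{\mathbf n}(Y)\|_\alpha=o(\|S_{\mathbf n}(Y)\|_\alpha)$ as $\min_l n_l\to\infty$.*

Condition (B3) comes from lags with coordinates of opposite signs. For $\gamma_l=\alpha\beta_l-1$ it reads $1/\beta_l+1/\beta_m\ge\alpha$, whose boundary is the dividing line in [4, Theorem 2]. No condition involving three or more directions arises.

As an example, take $\alpha=3/2$, $d\ge2$, $\beta_l=0.9$ and a common value $\gamma_l=\gamma$. The power filter has $\gamma=0.35$. The best value for non-negative filters satisfying (9) is $0.48$. The supremum over all linear fields with the memory exponents of $Y$ is $0.7$.

Our last theorem makes no assumption on the shape of the filter.

**Theorem 4.** *Let a field (1) with $c_{\mathbf i}\ge0$ satisfy (5) for all $\mathbf k$, and put $\vartheta_l=(1-(3-\alpha)\gamma_l)/2$.*

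1. *If all $\gamma_l>1/(3-\alpha)$, then $\sum c_{\mathbf i}<\infty$.*
2. *If $1/(1+\alpha)<\gamma_l<1$ and $\vartheta_l\neq0$ for all $l$, then $M_{\mathbf n}(X)\le C\prod_l n_l^{(\vartheta_l)_+}$. None of these exponents can be lowered.*

So the critical decay exponent for positive memory is $\alpha-1$ for power filters, $1/(3-\alpha)$ for non-negative filters, and $1$ for real filters.

## 3 Proof of Theorem 1

We write spectral covariance as a mixture of covariances of smoothly truncated variables. Truncated covariances are also used in [2, 8]. The gamma integral gives
$$V(x,y)=\frac{2}{\Gamma(\kappa/2)}\int_0^\infty xe^{-u^2x^2}\,ye^{-u^2y^2}\,u^{1-\alpha}\,du.\tag{10}$$
For real $x_1,\dots,x_N$, not all zero, denote
$$s=\sum x_i,\quad T=\sum|x_i|^\alpha,\quad Q=\sum_{i,j}V(x_i,x_j),\quad G(u)=\sum x_ie^{-u^2x_i^2}.$$
Since $1-e^{-y^2}\le|y|^{\alpha-1}$, we have $|G(u)-s|\le u^{\alpha-1}T$. Put $u_0=(|s|/T)^{1/(\alpha-1)}$. By (10),
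$$Q=\frac2{\Gamma(\kappa/2)}\int_0^\infty G(u)^2u^{1-\alpha}du\ge\frac{2s^2u_0^\kappa}{\Gamma(\kappa/2)}\int_0^1(1-v^{\alpha-1})^2v^{1-\alpha}dv=\frac{2(\alpha-1)^2s^2u_0^\kappa}{\alpha\,\Gamma(1+\kappa/2)}.$$
As $\alpha\,\Gamma(1+\kappa/2)\le2$, we obtain $Q\ge0$ and
$$|s|^\alpha\le(\alpha-1)^{-2(\alpha-1)}Q^{\alpha-1}T^{2-\alpha}.\tag{11}$$

Let $\Lambda$ be the spectral measure of $(\xi_1,\dots,\xi_N)$. The spectral measure of $(\xi_i,\xi_j)$ is the image of $(x_i^2+x_j^2)^{\alpha/2}\Lambda(d\mathbf x)$ under radial projection of $(x_i,x_j)$. Hence $\rho(\xi_i,\xi_j)=\int V(x_i,x_j)\,d\Lambda$. Integrating (11) and applying Hölder's inequality gives (6). Since $(\alpha-1)^{-2(\alpha-1)}\le e^{2/e}<3$, (7) follows. ∎

## 4 Proof of Theorem 2

In this section $\gamma_l=\alpha\beta_l-1\in(0,1)$. By (3) with $z=\alpha/2$,
$$\rho_Y(\mathbf k)\le\prod_l\sum_{j\ge1}\big(j(j+|k_l|)\big)^{-(1+\gamma_l)/2}\lesssim\prod_l(1+|k_l|)^{-\gamma_l}.$$
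Thus a field as in part 1 has $R_{\mathbf n}\lesssim\mathbf n^{1-\gamma}$, and (7) proves that part.

For part 2 we write $\rho_Y$, away from the origin, as a sum of spectral covariances of sparse finite filters. We first show that such filters can be joined into a single one.

### 4.1 Joining finite filters

A *finite filter* is a finitely supported real function on $\mathbb Z^d$. For filters, $\|\cdot\|_q$ denotes the $\ell^q$ norm. The quantity
$$M_{\mathbf n}(c)=|\mathbf n|^{-1/\alpha}\|c*1_{[\mathbf 1,\mathbf n]}\|_\alpha$$
is a continuous norm on $\ell^\alpha$, and equals $M_{\mathbf n}(X)$ for the field (1).

For $xy\ne0$ we have $V(x,y)=\operatorname{sgn}(xy)|xy|^{\alpha/2}K(\ln|x/y|)$, where $K(v)=(2\cosh v)^{-\kappa/2}$. This is a positive Schwartz function, and it is positive definite by (10). So $K(v)=\int e^{\mathrm i\tau v}\mu(d\tau)$, where $\mu$ has a non-negative Schwartz density which is positive at $0$. Put
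$$\chi_\tau(x)=\operatorname{sgn}(x)|x|^{\alpha/2+\mathrm i\tau},\quad \Phi_c(\tau,\lambda)=\sum_{\mathbf j}\chi_\tau(c_{\mathbf j})e^{\mathrm i(\mathbf j,\lambda)},\quad f_c(\lambda)=\int|\Phi_c(\tau,\lambda)|^2\mu(d\tau).$$
For $c\in\ell^\alpha$ the series converges in $L^2([-\pi,\pi]^d)$. By Parseval's identity, $f_c$ has Fourier coefficients $\rho_c(\mathbf k)$. Now $\rho_c(\mathbf 0)=2^{-\kappa/2}\|c\|_\alpha^\alpha$, and $R_{\mathbf n}$ is a Fejér mean of $f_c$. Hence (7) gives, for every finite filter,
$$\|c\|_\alpha^\alpha\le2\|f_c\|_\infty,\qquad \sup_{\mathbf n}M_{\mathbf n}(c)^\alpha\le6\|f_c\|_\infty.\tag{12}$$

**Lemma 1.** *Let $c,\phi$ be finite filters, $\eta>0$ and $\ell\in\mathbb N$. There is a finite sum $e=\sum_iv_i\phi(\cdot-\mathbf t_i)$ with $\sum|v_i|^\alpha=1$ such that*
$$\|f_e-f_\phi\|_\infty\le\eta,\qquad\|f_{c+e}-f_c-f_\phi\|_\infty\le\eta.$$
*The supports of the translates lie in $(\mathbb Z^+)^d$, at distance greater than $\ell$ in the maximum norm from each other and from the support of $c$.*

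*Proof.* We use a classical first-order all-pass filter, chosen to be all-pass for every $\tau$ at once. Let $r=2^{-1/\alpha}$ and
$$(u_0,\dots,u_N)=(-r,r^2,r^3,\dots,r^N,r^N),$$
so that $\sum|u_i|^\alpha=1$. Put $q=\chi_\tau(r)$; then $|q|^2=1/2$. As $N\to\infty$, uniformly in $\tau$ and $|\zeta|=1$,
$$B_N(\tau,\zeta):=\sum_i\chi_\tau(u_i)\zeta^i\to q\,\frac{2q\zeta-1}{1-q\zeta}.$$
The limit has modulus one, because $|2q\zeta-1|^2=3-4\operatorname{Re}(q\zeta)=2|1-q\zeta|^2$.

For $i\in\{0,\dots,N\}^m$ put $v_i=u_{i_1}\cdots u_{i_m}$ and $\mathbf t_i=\mathbf t+(\sum_h i_hT_h,0,\dots,0)$, where $T_h=T(N+1)^h$. The conditions on supports hold once $T$ and the coordinates of $\mathbf t$ are large. Since $\chi_\tau$ is multiplicative,
$$\Phi_e=e^{\mathrm i(\mathbf t,\lambda)}\,\Phi_\phi\,\Pi,\qquad\Pi=\prod_{h=1}^mB_N(\tau,e^{\mathrm iT_h\lambda_1}).$$
For fixed $m$ and large $N$, $|\Pi|$ is uniformly as close to 1 as we wish, whatever $T$ is. Hence $f_e$ is uniformly close to $f_\phi$.

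For fixed $\lambda$, $\Pi=\sum_{s\ge m}\pi_sr^{\mathrm is\tau}$ is a trigonometric polynomial in $\tau$, so $|\pi_s|\le\sup|\Pi|\le2$. Therefore
$$|f_{c+e}-f_c-f_e|\le2\Big|\int\Phi_c\overline{\Phi_e}\,d\mu\Big|\le4\sum_{\mathbf j,\mathbf j'}|c_{\mathbf j}\phi_{\mathbf j'}|^{\alpha/2}\sum_{s\ge m}K\big(\ln|c_{\mathbf j}/\phi_{\mathbf j'}|-s\ln r\big),$$
where $\mathbf j,\mathbf j'$ run over the two supports. The right side does not depend on $N,T,\mathbf t,\lambda$, and tends to 0 as $m\to\infty$. Choose $m$, then $N$, then $T$ and $\mathbf t$. ∎

The next lemma will remove the errors left by Lemma 1. We write $\hat D(\lambda)=\sum D(\mathbf k)e^{\mathrm i(\mathbf k,\lambda)}$.

**Lemma 2.** *Let $D$ be real, even and finitely supported, with $D(\mathbf 0)=0$ and $\|\hat D\|_\infty\le h$, where $h>0$. For every $\eta>0$ there is a finite filter $\psi$ with $\|f_\psi-\hat D-2h\|_\infty\le\eta$.*

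*Proof.* We use Krivine's sine transformation [9]. Let $r(\mathbf 0)=1$, and $r(\mathbf k)=\sin(\pi D(\mathbf k)/(4h))$ for $\mathbf k\neq\mathbf 0$. The transform of the pointwise power $D^s$ is an $s$-fold convolution of $\hat D$ with respect to normalized Lebesgue measure, so it is bounded by $h^s$. Thus $|\hat r-1|\le\sinh(\pi/4)<1$, and $r$ is the covariance of a centered stationary Gaussian field $Z$. For $\mathbf k\ne\mathbf 0$,
$$\mathbb E\operatorname{sgn}(Z_{\mathbf 0}Z_{\mathbf k})=\tfrac2\pi\arcsin r(\mathbf k)=D(\mathbf k)/(2h).$$

Let $\xi_{\mathbf j}=(2^{1+\kappa/2}h)^{1/\alpha}\operatorname{sgn}Z_{\mathbf j}$ on $[1,N]^d$, and $\xi_{\mathbf j}=0$ elsewhere. Then $\mathbb Ef_\xi$ is a Fejér mean of $\hat D+2h$, so it is within $\eta/2$ of this function for large $N$. The random filter $\xi$ takes finitely many values $\phi$. By homogeneity, the functions $f$ of the filters $\mathbb P(\xi=\phi)^{1/\alpha}\phi$ add up to $\mathbb Ef_\xi$. Join these filters one at a time by Lemma 1, with total error at most $\eta/2$. ∎

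**Lemma 3.** *Let $\phi_1,\phi_2,\dots$ be finite filters with $\sum\|\phi_m\|_\alpha^\alpha<\infty$. Suppose that $A_{\mathbf n}:=(\sum_mM_{\mathbf n}(\phi_m)^\alpha)^{1/\alpha}\to\infty$ as $\max_l n_l\to\infty$. Then there is $c\in\ell^\alpha((\mathbb Z^+)^d)$ such that*
$$\rho_c(\mathbf k)=\sum_m\rho_{\phi_m}(\mathbf k)\quad(\mathbf k\ne\mathbf 0),\qquad M_{\mathbf n}(c)/A_{\mathbf n}\to1\quad(\max_l n_l\to\infty).$$

*Proof.* Put $U_m=\sum_{s\le m}(1+\|f_{\phi_s}\|_\infty)^{1/\alpha}$. Choose integers $\ell_1<\ell_2<\dots$ such that $A_{\mathbf n}\ge mU_m$ whenever $\max_l n_l>\ell_m$. Starting from $c^0=0$, we construct finite filters $c^m$ for which the function
$$D_m=\Big(\sum_{s\le m}\rho_{\phi_s}-\rho_{c^m}\Big)1_{\{\mathbf k\ne\mathbf 0\}}$$
satisfies $\|\hat D_m\|_\infty\le2^{-m}$.

Given $c^{m-1}$, take $h=2^{1-m}$ and $\eta=2^{-m}/6$, and obtain $\psi$ from Lemma 2 for $D_{m-1}$. Apply Lemma 1 twice with $\ell=\ell_m$, appending first $e_m$ made from $\phi_m$ and then $e'_m$ made from $\psi$. Let $c^m=c^{m-1}+e_m+e_m'$. Then $f_{c^m}$ is within $3\eta$ of
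$$f_{c^{m-1}}+f_{\phi_m}+\hat D_{m-1}+2h=\sum_{s\le m}f_{\phi_s}+\text{const}.$$
Subtracting the mean at most doubles the supremum norm, so $\|\hat D_m\|_\infty\le2^{-m}$. Moreover,
$$\|e_m\|_\alpha=\|\phi_m\|_\alpha,\qquad\|f_{e_m}\|_\infty\le1+\|f_{\phi_m}\|_\infty,\qquad\|f_{e'_m}\|_\infty\le7\cdot2^{-m}.$$

The blocks have disjoint supports, so (12) shows that $c=\sum_m(e_m+e'_m)$ belongs to $\ell^\alpha$. By (3) with $z=\alpha/2$ and dominated convergence, $\rho_{c^m}(\mathbf k)\to\rho_c(\mathbf k)$. Since $|D_m(\mathbf k)|\le2^{-m}$, the first assertion follows.

Let $\ell_m<\max_l n_l\le\ell_{m+1}$. A box with sides $\mathbf n$ meets at most one of the translates forming the blocks $e_s$, $s>m$. Hence
$$M_{\mathbf n}\Big(\sum_{s>m}e_s\Big)^\alpha=\sum_{s>m}M_{\mathbf n}(\phi_s)^\alpha.$$
By (12), each of the sums $\sum_{s\le m}M_{\mathbf n}(e_s)$, $\sum_{s\le m}M_{\mathbf n}(\phi_s)$ and $\sum_{s\ge1}M_{\mathbf n}(e_s')$ is at most $CU_m$. Thus $|M_{\mathbf n}(c)-A_{\mathbf n}|\le3CU_m\le3CA_{\mathbf n}/m$. ∎

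### 4.2 The function $f_p$

**Lemma 4.** *The periodic function $f_p$ is smooth off the coordinate hyperplanes. On $[-\pi,\pi]^d$, for every multi-index $a$,*
$$f_p(\lambda)\gtrsim\prod_l|\lambda_l|^{\gamma_l-1},\qquad|\partial^af_p(\lambda)|\le C_a\prod_l|\lambda_l|^{\gamma_l-1-a_l}.$$

*Proof.* Let $P(s,t)=\sum_{j\ge1}j^{-s}e^{\mathrm ijt}$. Then $|\Phi_p|=\prod_l|P(s_l,\lambda_l)|$, where $s_l=\sigma_l+\mathrm i\beta_l\tau$ and $\sigma_l=(1+\gamma_l)/2\in(1/2,1)$.

Split $P$ by a smooth dyadic partition into pieces with $j\asymp J$. After $a+1$ summations by parts, the $a$-th derivative in $t$ of such a piece is bounded by
$$C_a(1+|\tau|)^{a+1}J^{1+a-\sigma_l}\min\{1,(J|t|)^{-a-1}\}.$$
Summing over $J$ gives $|\partial_t^aP(s_l,t)|\le C_a(1+|\tau|)^{a+1}|t|^{\sigma_l-1-a}$. All moments of $\mu$ are finite, so smoothness and the upper bounds follow.

For the lower bound we use two formulas for the polylogarithm [10, 25.12.11–12]:
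$$P(s,t)=\frac{e^{\mathrm it}}{\Gamma(s)}\int_0^\infty\frac{x^{s-1}dx}{e^x-e^{\mathrm it}},\qquad P(s,t)=\Gamma(1-s)(-\mathrm it)^{s-1}+O(1).$$
They hold for $0<|t|\le\pi$ and $0<\operatorname{Re}s<1$, with the error term locally uniform in $s$. For real $s$ the integrand has positive real part, so $P(\sigma_l,t)\ne0$. Use the second formula for small $|t|$, and continuity and compactness for the remaining $t$. This gives $|P(s_l,t)|\gtrsim|t|^{\sigma_l-1}$ for all $\tau$ in a neighborhood of $0$. That neighborhood has positive $\mu$-measure. ∎

### 4.3 Construction of the finite filters

Take a smooth dyadic partition on the circle, consisting of even functions $\omega_J$, $J=1,2,4,\dots$. We require that $\sum_J\omega_J(t)^2=1$ for $0<|t|\le\pi$, that $\omega_J$ be supported in $1/J\le|t|\le4/J$, and that $|\omega_J^{(a)}|\le C_aJ^a$ and $\int\omega_J^2\asymp1/J$. For dyadic vectors $\mathbf L$ define $g_{\mathbf L}$ by
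$$\hat g_{\mathbf L}(\lambda)=\sqrt{f_p(\lambda)}\prod_l\omega_{L_l}(\lambda_l).$$
It is real because $f_p(-\lambda)=f_p(\lambda)$. Since $\sum\hat g_{\mathbf L}^2=f_p$,
$$\rho_Y(\mathbf k)=\sum_{\mathbf L}\sum_{\mathbf j}g_{\mathbf L}(\mathbf j)g_{\mathbf L}(\mathbf j+\mathbf k).\tag{13}$$
By Lemma 4, $|\partial^a\sqrt{f_p}|\le C_a\prod_l|\lambda_l|^{(\gamma_l-1)/2-a_l}$. Integration by parts and Parseval's identity give
$$|g_{\mathbf L}(\mathbf j)|\le G_{\mathbf L}\prod_l(1+|j_l|/L_l)^{-2},\qquad G_{\mathbf L}:=C\,\mathbf L^{-(1+\gamma)/2},\qquad\|g_{\mathbf L}\|_2^2\asymp\mathbf L^{-\gamma}.\tag{14}$$

In this subsection put $b_l=(1-\gamma_l-2\delta_l)/\kappa$ and $\nu_l=b_l+\delta_l$, so that $2\nu_l-\alpha b_l=1-\gamma_l$. The assumption $\delta_l>1-\beta_l$ is equivalent to $\nu_l<1$, and $\delta_l<\delta_l^*$ is equivalent to $\nu_l<\alpha b_l$. Define $a_{\mathbf L}>0$ by
$$a_{\mathbf L}^\alpha=2^{\kappa/2}G_{\mathbf L}^2\,\mathbf L^{2-2\nu}\asymp\mathbf L^{-\alpha b}.$$
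Let $\xi^{\mathbf L}$ be a random filter with independent entries, where
$$\xi^{\mathbf L}_{\mathbf j}=a_{\mathbf L}\operatorname{sgn}g_{\mathbf L}(\mathbf j)\quad\text{with probability}\quad\mathbf L^{\nu-1}|g_{\mathbf L}(\mathbf j)|/G_{\mathbf L},$$
and $\xi^{\mathbf L}_{\mathbf j}=0$ otherwise. By (14) it is almost surely finite, so it takes countably many values. For $\mathbf k\ne\mathbf 0$,
$$\mathbb EV(\xi^{\mathbf L}_{\mathbf j},\xi^{\mathbf L}_{\mathbf j+\mathbf k})=g_{\mathbf L}(\mathbf j)g_{\mathbf L}(\mathbf j+\mathbf k),\qquad\sum_{\mathbf L}\mathbb E\|\xi^{\mathbf L}\|_\alpha^\alpha\lesssim\sum_{\mathbf L}\mathbf L^{\nu-\alpha b}<\infty.\tag{15}$$

Enumerate all the filters $\mathbb P(\xi^{\mathbf L}=\phi)^{1/\alpha}\phi$ as $\phi_1,\phi_2,\dots$. By (13) and (15), $\sum\|\phi_m\|_\alpha^\alpha<\infty$ and $\sum_m\rho_{\phi_m}=\rho_Y$ away from the origin. In view of Lemma 3, it remains to prove that
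$$A_{\mathbf n}^\alpha=\sum_{\mathbf L}\mathbb EM_{\mathbf n}(\xi^{\mathbf L})^\alpha\asymp\mathbf n^{\alpha\delta}.$$
The mean $y_{\mathbf L}=\mathbb E\xi^{\mathbf L}=a_{\mathbf L}\mathbf L^{\nu-1}g_{\mathbf L}/G_{\mathbf L}$ satisfies, by (14),
$$\|y_{\mathbf L}\|_1\lesssim\mathbf L^\delta,\qquad\|y_{\mathbf L}\|_2^2\asymp\mathbf L^{2\delta-1},\qquad M_{\mathbf n}(y_{\mathbf L})\lesssim\prod_lL_l^{\delta_l}\min(1,n_l/L_l)^{1-1/\alpha}.$$
The last bound is Young's inequality, applied to each factor of the majorant in (14).

For independent centered variables, the von Bahr–Esseen inequality [1] states that $\mathbb E|\sum\zeta_j|^\alpha\le2\sum\mathbb E|\zeta_j|^\alpha$. It gives $\mathbb EM_{\mathbf n}(\xi^{\mathbf L}-y_{\mathbf L})^\alpha\lesssim\mathbb E\|\xi^{\mathbf L}\|_\alpha^\alpha$. Since $0<\delta_l<1-1/\alpha$, we obtain
$$A_{\mathbf n}^\alpha\lesssim1+\sum_{\mathbf L}M_{\mathbf n}(y_{\mathbf L})^\alpha\lesssim\mathbf n^{\alpha\delta}.$$

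For the lower bound take $L_l\in[4n_l,8n_l)$ and $H=y_{\mathbf L}*1_{[\mathbf 1,\mathbf n]}$. On the support of $\hat y_{\mathbf L}$ we have $|\lambda_l|\le1/n_l$, so the transform of $1_{[\mathbf 1,\mathbf n]}$ has modulus at least $2^{-d}|\mathbf n|$ there. Hence $\|H\|_2^2\gtrsim\mathbf n^{1+2\delta}$, while $\|H\|_\infty\le\|y_{\mathbf L}\|_1\lesssim\mathbf n^\delta$. By Jensen's inequality,
$$A_{\mathbf n}^\alpha\ge|\mathbf n|^{-1}\|H\|_\alpha^\alpha\ge|\mathbf n|^{-1}\|H\|_2^2\|H\|_\infty^{-\kappa}\gtrsim\mathbf n^{\alpha\delta}.\qquad∎$$

## 5 Proof of Theorem 3

### 5.1 Necessity of (B1)–(B3)

Consider the boxes $B=\prod[n_l,2n_l)$ and $B'=\prod[3n_l,4n_l)$. By (9) and inclusion–exclusion, there is $N$ such that the sum of $c$ over each box is of order $\mathbf n^{1-\beta}$ whenever $\min_l n_l\ge N$. Enlarge $N$ so that (5) holds for $\min_l|k_l|\ge N$.

Let $h$ be the least number such that, in each of the two boxes, the coefficients not exceeding $h$ carry at least half of the sum. Counting the points of a box gives $h\gtrsim\mathbf n^{-\beta}$. By minimality, in one of the boxes the coefficients that are at least $h$ carry at least half of the sum. From (4) and (5),
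$$\mathbf n^{2-2\beta}h^{-\kappa}\lesssim\sum_{\mathbf i\in B,\ \mathbf j\in B'}V(c_{\mathbf i},c_{\mathbf j})\le\sum_{\mathbf k\in B'-B}\rho_c(\mathbf k)\lesssim\mathbf n^{1-\gamma}.\tag{16}$$

Fix $l$, let $n_l=t\to\infty$, and set the other coordinates of $\mathbf n$ equal to $5^lN$. Then (16) gives $h\gtrsim t^{-(2\beta_l-1-\gamma_l)/\kappa}$. The sum of $c_{\mathbf i}^\alpha$ over $B\cup B'$ tends to zero, and it is at least a constant times $h^{\alpha-1}t^{1-\beta_l}$. Therefore
$$\kappa(1-\beta_l)<(\alpha-1)(2\beta_l-1-\gamma_l),$$
which is (B1).

The two lower bounds for $h$ also give an index $\mathbf i^l(t)\in B\cup B'$ with
$$c_{\mathbf i^l(t)}\gtrsim t^{-b_l}.$$
Its $l$-th coordinate lies in $[t,4t)$, and the others lie in $[5^lN,4\cdot5^lN)$. Fix $\mathbf o\in[N,2N)^d$ with $c_{\mathbf o}>0$. Since $c$ is bounded, (4) gives
$$t^{-b_l}\lesssim V(c_{\mathbf o},c_{\mathbf i^l(t)})\le\rho_c(\mathbf i^l(t)-\mathbf o)\lesssim t^{-\gamma_l}.$$
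This proves (B2). In particular, $b_l>0$.

For $m\ne l$ take $t'=\lceil t^{b_l/b_m}\rceil$ and $\mathbf k=\mathbf i^l(t)-\mathbf i^m(t')$. Then $k_l\asymp t$ and $-k_m\asymp t'$. The other coordinates are bounded and at least $N$ in absolute value. Both coefficients are $\gtrsim t^{-b_l}$, so the second inequality in (4) yields
$$t^{-\alpha b_l}\lesssim\rho_c(\mathbf k)\lesssim t^{-\gamma_l-\gamma_mb_l/b_m}.$$
This is (B3).

### 5.2 The construction in the case $d=1$

We drop the index $l$ and assume (B1) and (B2). We shall construct $c=wp\in\ell^\alpha$, with $w\ge0$ satisfying (9), such that $\sup_nM_n(c-p)<\infty$ and
$$F(z,k):=\sum_jc_j^{\alpha-z}c_{j+k}^z\le C_z(1+k)^{-\gamma},\qquad k\ge0,\quad\max(\alpha-1,\gamma/b)\le z\le1.\tag{17}$$
A factor $\ln(2+k)$ is allowed when $\beta\ge1$ and $\gamma=\alpha\beta-1$. It is enough to consider $k\ge1$.

• Suppose first that $\gamma\le\alpha\beta-1$, so that $b=\beta$. Take $c=p$. Then
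$$F(z,k)\lesssim k^{-\beta z}\sum_{1\le j\le k}j^{-\beta(\alpha-z)}+k^{1-\alpha\beta}.$$
This is $O(k^{-\min(\beta z,\alpha\beta-1)})$ unless $\beta(\alpha-z)=1$. In that case $\beta\ge1$ and the bound is $O(k^{1-\alpha\beta}\ln(2+k))$. So (17) holds.

• Suppose now that $\gamma>\alpha\beta-1$, so that $b<\beta$. Put $\nu=1-\beta+b<1$. Then $2\nu-\alpha b=1-\gamma$. Condition (B2) gives $\nu>1/2$, and (B1) gives $\nu<\alpha b$.

We move the mass of $p$ onto a sparse random set. The use of randomness to control its differences goes back to Erdős and Rényi [7]. Partition $\mathbb Z^+$ into intervals $I_r=[s_r,s_{r+1})$, where $s_0=0$ and $|I_r|=\lfloor(1+s_r)^{1-\nu}\rfloor$. Choose independent uniform points $t_r\in I_r$, and set
$$c_{t_r}=m_r:=\sum_{j\in I_r}p_j\asymp(1+t_r)^{-b},$$
with $c_j=0$ elsewhere. Since $|I_r|=o(s_r)$, we have $w_{t_r}=|I_r|(1+o(1))$, and (9) follows. For dyadic $J$, the set $\Delta_J=\{j:J\le1+j<2J\}$ meets $O(J^\nu)$ intervals. Hence
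$$\sum_r m_r^\alpha\lesssim\sum_JJ^{\nu-\alpha b}<\infty.$$

Let $e_r(u)$ be the sum of $c_j-p_j$ over $I_r\cap(u,u+n]$. For each $u$, at most two of these sums are non-zero. Also $|e_r(u)|\le m_r$ and $\sum_u|e_r(u)|\le2nm_r$. Thus $M_n(c-p)^\alpha\le2^\alpha\sum_rm_r^\alpha$ for all $n$.

To prove (17), let $N(J,k)$ count the $j\in\Delta_J$ with $c_jc_{j+k}\ne0$. Then $N(J,k)=\sum_r\zeta_r$, where $\zeta_r$ is the indicator of the event
$$t_r-k\in\Delta_J\cap\{t_0,\dots,t_{r-1}\}.$$
Let $\pi_r$ be its conditional probability given $t_0,\dots,t_{r-1}$. Each of the $O(J^\nu)$ chosen points in $\Delta_J$ contributes to at most one $\pi_r$, and its contribution is $O((J+k)^{\nu-1})$. So $\sum\pi_r\le CJ^\nu(J+k)^{\nu-1}$ for every outcome. The exponentials of the partial sums of $\zeta_r-(e-1)\pi_r$ form a supermartingale. Consequently
$$\mathbb P\big(N(J,k)>2CJ^\nu(J+k)^{\nu-1}+3\ln(J+k)\big)\le(J+k)^{-3}.$$
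By the Borel–Cantelli lemma, we can fix an outcome for which only finitely many of these events occur.

If $J\le k^{1-\nu}$, then $\Delta_J+k$ meets a bounded number of intervals, so $N(J,k)\lesssim1$. Otherwise $\ln(J+k)\lesssim\ln(2J)$. Hence $N(J,k)\lesssim J^\nu(J+k)^{\nu-1}+\ln(2J)$ for all $J,k$, and
$$F(z,k)\lesssim\sum_JJ^{-b(\alpha-z)}(J+k)^{-bz}\big(J^\nu(J+k)^{\nu-1}+\ln(2J)\big).$$

The terms with $J>k$ contribute at most a constant times $\sum_{J>k}(J^{-\gamma}+J^{-\alpha b}\ln(2J))$. This is $O(k^{-\gamma})$, since $\alpha b>\gamma$. For $J\le k$, the logarithmic terms contribute $O(k^{-bz})$. The remaining terms contribute at most a constant times
$$k^{\nu-1-bz}\sum_{J\le k}J^{\nu-b(\alpha-z)}.$$
If $\nu>b(\alpha-z)$, this is $O(k^{2\nu-1-\alpha b})=O(k^{-\gamma})$. Otherwise it is $O(k^{\nu-1-bz}\ln(2k))=O(k^{-bz})$. As $bz\ge\gamma$, (17) follows.

### 5.3 The case of general $d$

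Let $c_{\mathbf i}=\prod_lc^{(l)}_{i_l}$, where $c^{(l)}$ is the filter just constructed for $\beta_l,\gamma_l$. Then $c\in\ell^\alpha$ and (9) holds. By (3), for every $z\in[\alpha-1,1]$,
$$\rho_c(\mathbf k)\le\prod_{l:\,k_l\ge0}F_l(z,k_l)\prod_{m:\,k_m<0}F_m(\alpha-z,|k_m|).$$
Choose $z$ to be the largest of $\alpha-1$ and the numbers $\gamma_l/b_l$ with $k_l\ge0$. By (B2), both $z$ and $\alpha-z$ lie in $[\alpha-1,1]$. By (B2) and (B3), $\alpha-z\ge\gamma_m/b_m$ whenever $k_m<0$. So (17) applies to every factor. Only finitely many values of $z$ are used, which proves part 2.

Finally, $M_{\mathbf n}$ is multiplicative on product filters. Expanding the product of the filters $p^{(l)}+(c^{(l)}-p^{(l)})$ gives
$$\frac{M_{\mathbf n}(c-p)}{M_{\mathbf n}(p)}\le\prod_l\Big(1+\frac{M_{n_l}(c^{(l)}-p^{(l)})}{M_{n_l}(p^{(l)})}\Big)-1.$$
The numerators on the right are bounded. If $\beta_l<1$, then $M_{n_l}(p^{(l)})\asymp n_l^{1-\beta_l}\to\infty$. This proves part 3. ∎

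## 6 Proof of Theorem 4

We may assume that $c_{\mathbf o}>0$ for some $\mathbf o$. By (4), $c_{\mathbf i}\lesssim V(c_{\mathbf o},c_{\mathbf i})\le\rho_c(\mathbf i-\mathbf o)$. For dyadic $\mathbf J$, let $c^{\mathbf J}$ be the restriction of $c$ to $\prod_l\Delta_{J_l}$. Then $\|c^{\mathbf J}\|_\infty\lesssim\mathbf J^{-\gamma}$. Using (4) again,
$$\|c^{\mathbf J}\|_1^2\lesssim\mathbf J^{-\kappa\gamma}\sum_{|k_l|<J_l,\ l\le d}\rho_c(\mathbf k).$$
In part 1 we may decrease each $\gamma_l$ into the interval $(1/(3-\alpha),1)$. So in both parts we can assume $\gamma_l<1$, and we obtain $\|c^{\mathbf J}\|_1\lesssim\mathbf J^\vartheta$. This is summable over $\mathbf J$ when all $\vartheta_l<0$, which proves part 1.

For part 2, note that
$$\|c^{\mathbf J}\|_\alpha^\alpha\le\|c^{\mathbf J}\|_\infty^{\alpha-1}\|c^{\mathbf J}\|_1\lesssim\mathbf J^{(1-(1+\alpha)\gamma)/2}.$$
The spectral covariance of $c^{\mathbf J}$ is at most $\rho_c$, and it vanishes unless all $|k_l|<J_l$. Thus (7) gives
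$$M_{\mathbf n}(c^{\mathbf J})\lesssim\prod_l\min(n_l,J_l)^{(1-\gamma_l)(\alpha-1)/\alpha}\,J_l^{\kappa(1-(1+\alpha)\gamma_l)/(2\alpha)}.$$
The $l$-th factor equals $J_l^{\vartheta_l}$ for $J_l\le n_l$. For $J_l>n_l$ it decreases geometrically, because $\gamma_l>1/(1+\alpha)$. Summation over $\mathbf J$ gives the stated bound.

If $\vartheta_l<0$, the i.i.d. field shows that the $l$-th exponent cannot be lowered. If $\vartheta_l>0$, take $\beta=1-\vartheta_l$. Then
$$\alpha\beta-1-(\alpha-1)\gamma_l=\tfrac\kappa2\big((1+\alpha)\gamma_l-1\big)>0,\qquad(2\beta-1-\gamma_l)/\kappa=\gamma_l<\beta<1.$$
So Theorem 3 applies with $d=1$. It gives a non-negative filter satisfying (5) with $M_n\asymp n^{\vartheta_l}$. Placing this filter on the $l$-th coordinate axis gives the required example in $\mathbb Z^d$. ∎
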